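# FIXED PRECISION OPTIMAL ALLOCATION IN SAMPLING WITH CROSSED AND NESTED STAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the means of several subpopulations, each a balanced array of $k$ factors which may be nested or crossed in any way. The variance components have given positive bounds, the population sizes are unrestricted, and every type of sampling unit has its own budget. We show that the smallest common worst-case mean squared error, over all sequential designs and all estimators, lies between $F^*$ and $C_k(\log 2n)^{3k-2}F^*$. Here $n$ is the budget for observations and $F^*$ is the value of an explicit convex program. Some logarithmic factor is unavoidable in general. Nonnegative weights are optimal up to a constant, for all budgets and bounds, exactly when the frame contains neither three mutually crossed factors nor two crossed two-stage chains. In such frames sample means attain $F^*$ asymptotically as the optimal sample sizes at all stages grow.

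2020 *Mathematics Subject Classification*: Primary 62D05; Secondary 62C20, 62K05.

*Key words and phrases*: survey sampling, subpopulation, cross-classified sampling, minimax strategy, geometric programming.

## 1. Introduction

A population is divided into subpopulations, whose means are to be estimated with a common guaranteed precision. Sampling units of several types are involved, and each type has its own budget. Niemiro and Wesołowski (2001) solved this allocation problem for two-stage schemes by showing that the best common squared error is the Perron root of an explicit matrix. Wesołowski and Wieczorkowski (2017) and Khan and Wesołowski (2019) extended the method to further schemes. In these papers the stages are nested, and the form of the design and the estimator are fixed in advance.

In many surveys stages are also crossed: outlets with items [Ohlsson (1996)], businesses with products [Skinner (2015)], maternity units with days [Juillard, Chauvet and Ruiz-Gazen (2017)]. Sample sizes within a prescribed crossed design are optimized in generalizability theory [Woodward and Joe (1973)]. But the numbers of units of the various types no longer determine the design, so it is not clear what should be allocated.

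We therefore ask for the best precision over *all* designs and estimators. Minimax results are known for simpler frames [Aggarwal (1966), Bickel and Lehmann (1981), Aronow and Lopatto (2026)], but we know of none for general frames. We assume balanced frames and given positive bounds on the variance components. The worst case is also taken over the population size, so no finite population corrections appear.

The solution is as follows. Each ordering of the factors compatible with nesting defines an ordinary multistage scheme. We choose sample sizes for all these schemes at once, requiring that two schemes use the same sizes for as long as their orderings agree. This leads to a convex program. Its value is a lower bound for every strategy, and an unbiased nonsequential strategy attains it up to a power of a logarithm (Theorem 1). That strategy may use negative weights. Theorem 2 identifies exactly the frames in which they can always be avoided at the cost of a constant factor.

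Several tools are borrowed. Projections are bounded by entropy as in Chung, Graham, Frankl and Shearer (1986). Signed combinations of product rules go back to Smolyak (1963); for their use in simulation see Haji-Ali, Nobile and Tempone (2016). Our combination is built by the method of acyclic carriers [Munkres (1984), §13], with coloured complexes of the kind used by Herlihy and Shavit (1999).

Section 2 treats one subpopulation. Section 3 contains the main theorems and determines when the program reduces to an eigenvalue problem. Section 4 gives an example and shows that a logarithmic factor is necessary. Throughout, $C_k$ denotes constants depending only on $k$.

## 2. Allocation in a single subpopulation

Let $K=\{1,\dots,k\}$ be a partially ordered set of *factors*, called the *frame*. The relation $g\prec f$ means that $f$ is nested in $g$. Incomparable factors are *crossed*. Write ${\downarrow}I=\{g: g\preceq f\text{ for some }f\in I\}$. A set with ${\downarrow}T=T$ is a *down-set*, and a nonempty down-set is a *type*. We abbreviate $T\cup\{f\}$ to $T+f$.

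The subpopulation is $\Omega=\{1,\dots,N\}^k$. A *unit of type* $T$ is a value of $\omega_T=(\omega_f)_{f\in T}$. In two-stage sampling $1\prec2$, and the types $\{1\}$ and $\{1,2\}$ give the primary and secondary units. For a variable $y$ on $\Omega$, let $y=\bar y+\sum_{I\ne\emptyset}y_I$ be its orthogonal decomposition into main effects and interactions. The *variance component* $\sigma_T^2(y)$ is the sum of the mean squares of those $y_I$ for which ${\downarrow}I=T$. Thus $\sum_{T'\subset T}\sigma^2_{T'}(y)$ is the variance of the means of the units of type $T$.

A *pattern* is a finitely supported function $w:\mathbb N^k\to\mathbb R$ with sum 1. Let $w_T$ be its marginal on the coordinates in $T$, and let $\|\cdot\|$ be the Euclidean norm. Let $\#_T(w)$ be the number of distinct values of $j_T$ as $j$ runs over the support of $w$.

A pattern defines a strategy. For each factor $f$ and each value of $j_{{\downarrow}f}$, draw independently a uniform level $Z_f(j_{{\downarrow}f})\in\{1,\dots,N\}$. These levels form points $Z(j)\in\Omega$, and we put $\hat y=\sum_jw(j)y(Z(j))$. At most $\#_T(w)$ units of type $T$ are visited. The estimator is unbiased, and

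$$\operatorname{Var}\hat y=\sum_T\sigma_T^2(y)\,\|w_T\|^2.\tag{1}$$

Indeed, the $f$th coordinates of $Z(j)$ and $Z(j')$ coincide if $j,j'$ agree on ${\downarrow}f$, and are independent otherwise. So the covariance of the two observations is the sum of $\sigma^2_T(y)$ over the types on which $j,j'$ agree.

### 2.1. From patterns to allocations

A *path* is a nonempty sequence $\tau$ of distinct factors, every initial segment of which is a down-set. Let $[\tau]$ be its set of factors. The path is *complete* if $[\tau]=K$.

An *allocation* $m$ assigns a real number $m(\tau)\ge1$ to every path. This is the sample size for the last factor of $\tau$, per unit formed by the earlier factors. For $S\subset[\tau]$, let $m^\tau(S)$ be the product of the values of $m$ on those initial segments of $\tau$ which end in an element of $S$. The *cost* and the *effective size* of a type $T$ are

$$c_T(m)=\max_{[\tau]=K}m^\tau(T),\qquad e_T(m)=\min_{[\tau]=T}m^\tau(T).$$

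Every path can be completed, so $e_T\le c_T$. In a nested frame both equal the usual number of sampled units of type $T$.

**PROPOSITION 1.** *For every pattern $w$ there is an allocation $m$ such that $c_T(m)\le\#_T(w)$ and $1/e_T(m)\le\|w_T\|^2$ for all types $T$.*

*Proof.* We define probability distributions $p_\tau\le|w_{[\tau]}|$ recursively, starting with $p_\emptyset=w_\emptyset=1$. If $[\tau]=T$ and $\tau f$ is a path, put

$$p_{\tau f}(a,b)=p_\tau(a)\,\frac{|w_{T+f}(a,b)|}{\sum_{b'}|w_{T+f}(a,b')|},$$

with value 0 when $p_\tau(a)=0$. The denominator is at least $|w_T(a)|\ge p_\tau(a)$. Hence $p_{\tau f}\le|w_{T+f}|$, and $p_\tau$ is a marginal of $p_{\tau f}$.

Let $H$ denote entropy, and define $\log m(\tau f)=H(p_{\tau f})-H(p_\tau)\ge0$. If $[\tau]=T$, Jensen's inequality gives

$$\log m^\tau(T)=H(p_\tau)\ge-\log\|p_\tau\|^2\ge-\log\|w_T\|^2.$$

If $\tau$ is complete and $X$ has law $p_\tau$, then $X$ lies in the support of $w$. Since conditioning reduces entropy,

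$$\log m^\tau(T)=\sum_{f\in T}H(X_f\mid X_g,\ g\text{ before }f\text{ in }\tau)\le H(X_T)\le\log\#_T(w).\qquad\blacksquare$$

### 2.2. From allocations to patterns

An allocation describes many multistage schemes. We now show that one pattern can imitate all of them.

**PROPOSITION 2.** *For every allocation $m$ with $c_K(m)\le n$ there is a pattern $w$ such that, for all types $T$,*

$$\#_T(w)\le c_T(m),\qquad\|w_T\|^2\le C_k\,\frac{(\log 2n)^{3|T|-2}}{e_T(m)}.$$

The proof rests on a lemma in which nesting plays no role. Let $J\ge1$ be an integer. Suppose that a number $b(\rho)\in[0,J]$ is given for every nonempty sequence $\rho$ of distinct factors. Let $b^\rho\in\mathbb R^{[\rho]}$ have as its $f$th coordinate the value of $b$ on the initial segment of $\rho$ ending in $f$. Let $P_T$ be the convex hull of $\{b^\rho:[\rho]=T\}$.

**LEMMA 1.** *There is a function $\nu:\{0,\dots,J\}^k\to\mathbb Z$ with sum 1 such that, for every nonempty $T\subset K$, the marginal $\nu_T$ satisfies $\sum|\nu_T|\le C_kJ^{|T|-1}$ and is supported within distance 2 of $P_T$ in the maximum norm.*

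*Proof. Step 1: interpolation.* For $\rho=(f_1,\dots,f_r)$ let $Q_\rho=[0,1]^{r-1}$. We regard $t\in Q_\rho$ as a list of gaps, which puts $f_a$ at the position $u_{f_a}=t_1+\dots+t_{a-1}$. Let $\xi_f$ be independent and uniform on $[0,1]$. Let $\pi$ list $[\rho]$ in increasing order of $u_f+\xi_f$, and put $\hat b(t)=\mathrm E\,b^\pi\in P_{[\rho]}$.

This vector depends only on the positions. If $t_a=1$, then $\pi$ almost surely starts with $f_1,\dots,f_a$ in some order. The corresponding coordinates of $\hat b$ are then unchanged by deleting the later factors.

Divide $Q_\rho$ into $R^{r-1}$ equal cubes, where $R=k^2J$. On a small cube each $u_f$ varies by at most $k/R$, so the law of $u+\xi$ varies by at most $k^2/R$ in total variation. Hence each $\hat b_f$ varies by at most 1.

*Step 2: gluing.* At each point of each $Q_\rho$, delete the factors following the first gap equal to 1, if there is one. Identify two points if the same factors remain at the same positions.

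The quotient $\mathcal X$ is a finite cell complex. Its cells are the images of those open faces of small cubes on which no gap equals 1. Indeed, positions determine gaps, so such a face is mapped injectively. Two such faces have disjoint images unless they differ only in the order of tied factors, in which case they are identified by the identity map in gap coordinates. We orient cells by these coordinates.

Any other face, with first unit gap $t_a$, is projected onto a face in $Q_{(f_1,\dots,f_a)}$. It gives the zero cellular chain if some later gap varies on it. Each cell $\sigma$ has a set $T(\sigma)$ of remaining factors, and $\dim\sigma\le|T(\sigma)|-1$.

List a nonempty set $T$ in numerical order as $g_1<\dots<g_r$, and define the cellular chain

$$z_T=(-1)^{r-1}\sum_{[\rho]=T}\operatorname{sgn}(\rho)\,Q_\rho.$$

Let $r\ge2$. The boundary of $Q_\rho$ is $\sum_a(-1)^{a-1}(\{t_a=1\}-\{t_a=0\})$. In $\partial z_T$ the faces $t_a=0$ cancel in pairs, on interchanging $f_a$ and $f_{a+1}$. The faces $t_a=1$ with $a<r-1$ vanish. If $\rho=\rho'g_a$, then the face $t_{r-1}=1$ is $Q_{\rho'}$, and $\operatorname{sgn}\rho=(-1)^{r-a}\operatorname{sgn}\rho'$. Therefore

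$$\partial z_T=\sum_{a=1}^r(-1)^{a-1}z_{T\setminus\{g_a\}}.\tag{2}$$

*Step 3: a chain map.* Let $\mathcal Y$ be the simplicial complex with vertices $(f,\ell)\in K\times\{0,\dots,J\}$, whose simplices are the sets of vertices with distinct factors. Orient the simplices by the numerical order of the factors. A simplex with set of factors $T$ is the same as a point of $\{0,\dots,J\}^T$.

For a cell $\sigma$ and $f\in T(\sigma)$, let $W_f(\sigma)$ be the set of values of $\lfloor\hat b_f\rfloor$ on the closure of a face defining $\sigma$. It has one or two elements. Let $\mathcal Y(\sigma)$ be the subcomplex spanned by the vertices $(f,\ell)$ with $f\in T(\sigma)$ and $\ell\in W_f(\sigma)$. As a join of $|T(\sigma)|$ sets of size one or two, it is a cone or a sphere of dimension $|T(\sigma)|-1$. So its reduced homology vanishes in degrees below $|T(\sigma)|-1$. By Step 1, $\mathcal Y(\sigma')\subset\mathcal Y(\sigma)$ whenever $\sigma'$ occurs in $\partial\sigma$.

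We define an integer chain $\varphi(\sigma)$ in $\mathcal Y(\sigma)$ by induction on dimension. A vertex $\sigma$ is sent to any vertex of $\mathcal Y(\sigma)$. If $\dim\sigma\ge1$, then $\varphi(\partial\sigma)$ is a reduced cycle in $\mathcal Y(\sigma)$ of degree below $|T(\sigma)|-1$. We choose $\varphi(\sigma)$ of least $\ell_1$ norm with $\partial\varphi(\sigma)=\varphi(\partial\sigma)$. Each $\partial\sigma$ has at most $2k$ terms, and for given $k$ the complexes $\mathcal Y(\sigma)$ have finitely many isomorphism types. By induction, all the norms are at most $C_k$.

The chain $\varphi(z_T)$ consists of simplices with set of factors $T$, so it is a function $\nu_T$ on $\{0,\dots,J\}^T$. Its $\ell_1$ norm is at most $C_kR^{|T|-1}$. By Step 1 its support is within distance 2 of $P_T$. Apply $\varphi$ to (2) and compare the simplices which omit $g_a$. This shows that $\nu_{T\setminus\{g_a\}}$ is the marginal of $\nu_T$. Finally, $\nu_{\{f\}}$ is a unit point mass. Thus $\nu=\nu_K$ has all the required properties. ∎

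*Proof of Proposition 2.* Put $J=\lceil\log_22n\rceil$ and fix a complete path. Given any sequence $\rho=(f_1,\dots,f_r)$ of distinct factors, form the blocks

$$B_a={\downarrow}f_a\setminus{\downarrow}\{f_1,\dots,f_{a-1}\}.$$

Listing $B_1,\dots,B_r$, each in the order of the fixed path, gives a path $\bar\rho$. Put $b(\rho)=\log_2m^{\bar\rho}(B_r)\in[0,J]$.

If $T$ is a type, the blocks belonging to elements of $T$ are disjoint subsets of $T$. They exhaust $T$ when $[\rho]=T$. Hence the function $\nu$ of Lemma 1 satisfies

$$\sum_{f\in T}\ell_f\le\log_2c_T+2k\quad\text{if }\nu(\ell)\ne0,\tag{3}$$

$$\sum_{f\in T}\ell_f\ge\log_2e_T-2|T|\quad\text{if }\nu_T(\ell)\ne0.\tag{4}$$

Let $U(s_1,\dots,s_k)$ be the uniform distribution on the box $\prod_f\{1,\dots,s_f\}$. Put $\Lambda=2\cdot8^k(J+1)$ and $s(l)=\max(1,\lfloor2^l/\Lambda\rfloor)$. Define

$$w=\sum_\ell\nu(\ell)\,U\big(s(\ell_1),\dots,s(\ell_k)\big).$$

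The marginal $w_T$ is the corresponding combination of boxes in $\mathbb N^T$, with coefficients $\nu_T$. Since $s(l)\ge2^l/(2\Lambda)$, each of these boxes has at least $e_T/(8\Lambda)^{|T|}$ points by (4). The triangle inequality gives $\|w_T\|^2\le C_kJ^{2|T|-2}\Lambda^{|T|}/e_T$, as required.

It remains to count the projected points $j_T$. Fix a nonempty set $I=\{f\in T:j_f\ge2\}$. There are at most $(J+1)^{|I|}$ values of $\ell_I$. For each of them $j_f\le2^{\ell_f}/\Lambda$ on $I$, so by (3) it contributes at most $4^kc_T/\Lambda^{|I|}$ points. Summing over $I$, we find at most $c_T/2$ points other than $(1,\dots,1)$. Hence $\#_T(w)\le1+\lfloor c_T/2\rfloor\le c_T$. ∎

### 2.3. Narrow frames

Call a frame *narrow* if it contains neither of the following:

1. three mutually crossed factors;
2. factors $f\prec f'$ and $g\prec g'$ such that each of $f,f'$ is crossed with each of $g,g'$.

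Nested frames are narrow. So is a nested frame crossed with one more factor, such as time.

A *square* consists of four distinct down-sets $M$, $M+f$, $M+g$, $M+f+g$. We call a function $h$ on down-sets *submodular* if, on every square,

$$h(M+f)+h(M+g)-h(M)-h(M+f+g)\ge0.\tag{5}$$

**PROPOSITION 3.** *Let the frame be narrow, let $d\ge1$ be an integer, and let $m(\tau)\ge d^k$ for all paths. Then there is a pattern $w$, uniform on its support, such that for all types $T$,*

$$\#_T(w)\le c_T(m),\qquad\|w_T\|^2\le(1+1/d)^{2k-1}/e_T(m).$$

*Proof. Step 1.* Suppose a nonnegative vector $u^\tau\in\mathbb R^K$ is given for each complete path, and write $u^\tau(T)=\sum_{f\in T}u^\tau_f$. Let $\alpha(T)$ be the maximum of $u^\tau(T)$ over all complete paths. Let $\beta(T)$ be its minimum over those beginning with the elements of $T$. We show by induction on $k$ that there is a nondecreasing submodular $h$ with $\beta\le h\le\alpha$. The case $k=0$ is trivial.

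If $K$ has a single maximal factor $f$, apply the induction hypothesis to $K\setminus\{f\}$ and put $h(K)=\alpha(K)$.

Otherwise there are exactly two maximal factors $f,g$. One of the sets $\{a:a\prec f\}$ and $\{a:a\prec g\}$ contains the other, since configuration 2 is excluded. So we may assume that $f$ lies above every element of $M=K\setminus\{f,g\}$. The only down-sets containing $f$ are then $M+f$ and $K$.

Put $\gamma=\min_\tau u^\tau_g$, so that $\gamma\ge\beta(K)-\alpha(M+f)$. Apply the induction hypothesis to $K\setminus\{f\}$, using the vectors of the paths ending in $f$, with $\gamma$ subtracted from the $g$th coordinate. Then add $\gamma$ to the resulting function on the sets containing $g$. This defines $h$ on the down-sets of $K\setminus\{f\}$, with $\beta\le h\le\alpha$ and $h(M+g)-h(M)\ge\gamma$. Put

$$h(M+f)=\alpha(M+f),\qquad h(K)=\max\{\beta(K),\,h(M+f),\,h(M+g)\}.$$

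As $\alpha$ is nondecreasing, $h$ is nondecreasing and lies between $\beta$ and $\alpha$. Each term in the maximum is at most $h(M+f)+h(M+g)-h(M)$, so (5) holds on the only new square. This completes the induction.

Each factor removed in this induction is crossed with at most one remaining factor. So there are at most $k-1$ crossed pairs.

Take $u^\tau_f=\log m^\tau(\{f\})-k\log d$, and add $k|T|\log d$ to the function obtained. We get a submodular $h$ with $h(\emptyset)=0$ and $\log e_T\le h(T)\le\log c_T$. It increases by at least $k\log d$ whenever a factor is added.

*Step 2.* Each crossed pair $I=\{f,g\}$ belongs to exactly one square, namely the one with $M={\downarrow}I\setminus I$, because no factor is crossed with both $f$ and $g$. Let $\lambda_I\ge0$ be the left side of (5) on this square. For the function $\mathbf 1(T\cap I\ne\emptyset)$, that expression equals 1 on this square and 0 on all others.

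Subtract these functions from $h$, with coefficients $\lambda_I$. The remainder gives equality in (5) on every square, so its increment on adding $f$ does not depend on the down-set. It is therefore additive, and

$$h(T)=\sum_I\lambda_I\,\mathbf 1(T\cap I\ne\emptyset),$$

where $I$ runs over the crossed pairs and the singletons. Adding $f$ to the down-set $\{g:g\not\succeq f\}$ changes only the term $I=\{f\}$. Hence $\lambda_{\{f\}}\ge k\log d$.

*Step 3.* Make the following draws independently for different $I$.

- For a crossed pair $I=\{f,g\}$, put $q_I=\lfloor d\exp\lambda_I\rfloor$. Draw $(X_{I,f},X_{I,g})$ uniformly from the pairs of residues modulo $q_I$ whose difference is in $\{0,\dots,d-1\}$.
- For $I=\{f\}$, draw $X_{I,f}$ uniformly from $q_I=\lfloor d^{-\kappa_f}\exp\lambda_I\rfloor$ values, where $\kappa_f\le k-1$ is the number of factors crossed with $f$.

Code the list $(X_{I,f})_{I\ni f}$ by an integer $X_f$, and let $w$ be the law of $X$. Then $w_T$ is uniform on $\prod_{I\cap T\ne\emptyset}q_Id^{|I\cap T|-1}$ points. Without the integer parts this product would equal $\exp h(T)$. There are at most $2k-1$ integer parts, each of a number at least $d$, and each loses a factor of at most $1+1/d$. ∎

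## 3. Common precision in subpopulations

Now there are $L$ disjoint subpopulations with the same frame and with variables $y_1,\dots,y_L$. We are given bounds $A_{i,T}>0$ and budgets $x_T\ge L$, and we write $n=x_K$. A population is *admissible* if $\sigma_T^2(y_i)\le A_{i,T}$ for all $i,T$. Its means are unrestricted. Priority weights, or errors relative to planning values of the means, are obtained by rescaling the $y_i$.

A *strategy* observes elements one at a time. It may randomize, and it may use earlier observations to choose the next element or to stop. It observes at least one element of each subpopulation and returns arbitrary estimates $\hat y_i$. For every population, the expected total number of distinct units of type $T$ which it visits must be at most $x_T$. Put

$$F_{\rm opt}=\sup_N\ \inf_{\text{strategies}}\ \sup_{y\text{ admissible}}\ \max_i\ \mathrm E(\hat y_i-\bar y_i)^2.$$

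Define $F_+$ in the same way, allowing only weighted means with nonnegative weights, where the sample and the weights are chosen independently of $y$. This covers the Hájek estimator under any nonsequential design. It also covers the $\pi$-estimator whenever its worst-case error is finite, since its weights must then sum to 1.

### 3.1. Main results

Let **P** denote the problem of minimizing $F$ over allocations $m_1,\dots,m_L$ subject to

$$\sum_T\frac{A_{i,T}}{e_T(m_i)}\le F\quad(i=1,\dots,L),\qquad\sum_{i=1}^Lc_T(m_i)\le x_T\quad\text{for all types }T.$$

Both left sides are convex in the variables $\log m_i(\tau)$. The choice $m_i\equiv1$ is feasible and all the $m_i(\tau)$ lie in $[1,n]$, so the minimum is attained. Call it $F^*$.

**THEOREM 1.** *For every frame,*

$$F^*\le F_{\rm opt}\le C_k(\log2n)^{3k-2}F^*.$$

*The upper bound is achieved by a nonsequential design which meets all the budgets with certainty, together with unbiased linear estimators.*

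**THEOREM 2.** (a) *Let the frame be narrow. If $d\ge1$ is an integer and **P** has a solution with all $m_i(\tau)\ge d^k$, then*

$$F^*\le F_{\rm opt}\le F_+\le(1+1/d)^{2k-1}F^*.$$

*The upper bound is achieved by unweighted means over the draws. One may always take $d=1$.*

(b) *Let the frame not be narrow. For every even $x\ge2$ there are bounds and budgets, with $L=1$ and $n=x^2$, for which $F_+\ge n^{1/6}F_{\rm opt}/C_k$.*

We first reduce strategies to patterns. Write $V_i(w)=\sum_TA_{i,T}\|w_T\|^2$.

**LEMMA 2.** *$F_{\rm opt}$ equals the infimum of $\max_i\mathrm E\,V_i(w_i)$ over random patterns with $\sum_i\mathrm E\,\#_T(w_i)\le x_T$ for all types $T$. The same holds for $F_+$ and nonnegative patterns.*

*Proof.* Call the infimum $\Phi$. Formula (1) gives $F_{\rm opt}\le\Phi$. For the converse, take $F>F_{\rm opt}$ and, for each $N$, a strategy with worst-case error at most $F$. Consider the prior

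$$y_i(\omega)=\mu_i+\sum_T\zeta_{i,T}(\omega_T).$$

All the variables on the right are independent and centred normal, with $\operatorname{Var}\mu_i=\theta$ and $\operatorname{Var}\zeta_{i,T}(\omega_T)=(1-\varepsilon)A_{i,T}$.

As $N\to\infty$, we have $\bar y_i-\mu_i\to0$ in mean square. Also, the variance of the means of the units of type $T$ tends in probability to $(1-\varepsilon)\sum_{T'\subset T}A_{i,T'}$. Indeed, the terms with $T'\not\subset T$ are averaged over at least $N$ independent values, and the mixed products average to zero. So the population is admissible with probability tending to 1.

Let $w_i$ minimize $V_i$ among the patterns supported on the final sample in the $i$th subpopulation. These random patterns satisfy the budgets, and $V_i(w_i)\le a:=\max_i\sum_TA_{i,T}$. The decisions of the strategy depend only on its randomization and on the observed values. Hence the posterior distribution is the same as if the final sample had been fixed in advance. By generalized least squares, the posterior variance of $\mu_i$ is

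$$\Big(\frac1\theta+\frac1{(1-\varepsilon)V_i(w_i)}\Big)^{-1}\ge\frac{(1-\varepsilon)V_i(w_i)}{1+a/\theta}.$$

Thus, for some $i$, every estimator of $\mu_i$ has Bayes risk at least $(1-\varepsilon)\Phi/(1+a/\theta)$.

Truncate $\hat y_i$ to $[-B,B]$. This does not increase its error when $|\bar y_i|\le B$, and the error is now always at most $B+|\bar y_i|$. Letting $N\to\infty$, we obtain

$$\frac{(1-\varepsilon)\Phi}{1+a/\theta}\le F+\mathrm E\big[(B+|\mu_1|)^2\mathbf 1(|\mu_1|\ge B)\big].$$

Let $B\to\infty$, then $\theta\to\infty$ and $\varepsilon\to0$. This gives $\Phi\le F$.

For $F_+$, let $w_i$ be the weights actually used. Given $w_i$, the variable $\hat y_i-\mu_i$ is centred normal with variance $(1-\varepsilon)V_i(w_i)\le a$. Its fourth moment is bounded, so inadmissible populations contribute $o(1)$ to its second moment. The conclusion follows as before. ∎

*Proof of Theorem 1.* Take random patterns as in Lemma 2, and let $m_i$ be the random allocations given by Proposition 1. Define $\log\bar m_i(\tau)=\mathrm E\log m_i(\tau)$. By Jensen's inequality,

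$$c_T(\bar m_i)\le\mathrm E\,\#_T(w_i),\qquad1/e_T(\bar m_i)\le\mathrm E\|(w_i)_T\|^2.$$

Hence $F^*\le F_{\rm opt}$. For the upper bound, apply Proposition 2 to a solution of **P** and use (1). ∎

*Proof of Theorem 2.* Part (a) follows from Theorem 1, Proposition 3 and (1).

For (b), suppose first that the frame is itself one of the two excluded configurations. Put $s=x/2$. Budgets not specified below equal $x^2$, and bounds not specified equal $1/x$.

For a random nonnegative pattern satisfying the budgets, put $h(T)=\mathrm E\,H(w_T)$. This function is nondecreasing, and $h(S\cap T)+h(S\cup T)\le h(S)+h(T)$. By Jensen's inequality, $h(T)\le\log x_T$ and $\mathrm E\|w_T\|^2\ge\exp(-h(T))$.

*Three crossed factors.* Take $x_{12}=x_{23}=x$, $A_2=1$ and $A_{13}=x$. Then

$$h(2)+h(13)\le h(2)+h(123)\le h(12)+h(23)\le2\log x.$$

Lemma 2 and the inequality between the arithmetic and geometric means give $F_+\ge2x^{-1/2}$. On the other hand, the pattern

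$$U(1,s,1)+U(s,1,s)-U(1,1,1)$$

satisfies the budgets and has $\|w_2\|^2=1/s$ and $\|w_{13}\|^2=1/s^2$. All its marginals have norm at most 3. So $F_{\rm opt}\le C_k/x$.

*Two crossed chains $1\prec3$ and $2\prec4$.* Take $x_{12}=x_{13}=x_{24}=x$, $A_1=A_2=1$ and $A_{1234}=x$. Adding the inequalities $h(1)+h(123)\le h(12)+h(13)$ and $h(2)+h(1234)\le h(123)+h(24)$ gives $h(1)+h(2)+h(1234)\le3\log x$. Therefore

$$F_+\ge3(A_1A_2A_{1234})^{1/3}/x,\tag{6}$$

and the right side equals $3x^{-2/3}$. The pattern

$$U(s,1,1,s)+U(1,s,s,1)-U(1,1,s,s)\tag{7}$$

has $\#_{12}=\#_{13}=\#_{24}=2s-1$ and at most $3s^2$ points. Moreover, $\|w_1\|^2=\|w_2\|^2=1/s$ and $\|w\|^2=(3s^2-4s+2)/s^4$. Again $F_{\rm opt}\le C_k/x$.

In a general frame, let $Q$ be a set of factors forming one of these configurations. For a down-set $T$ of $Q$, put

$$\tilde T=\{f\in{\downarrow}Q:\ Q\cap{\downarrow}f\subset T\}.$$

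This is a down-set of $K$ with $\tilde T\cap Q=T$. The map $T\mapsto\tilde T$ preserves intersections. It also preserves unions, because $Q\cap{\downarrow}f$ is a chain for every $f\in{\downarrow}Q$. Attach the specified budgets and bounds to the types $\tilde T$, and give every factor outside $Q$ the single index 1 in the patterns above. Both estimates then hold as before. ∎

The lower bounds in (b) use only monotonicity and submodularity. So **P** cannot be replaced by a program with a single system of sample sizes having these properties on the logarithmic scale. The dependence of the sizes on the path is essential.

### 3.2. Corollaries

Put $a_{i,T}=\sqrt{A_{i,T}}$ and $\mathbf a_T=(a_{1,T},\dots,a_{L,T})^{\mathsf T}$. Let $F_0$ be the largest eigenvalue of the positive matrix $\sum_T\mathbf a_T\mathbf a_T^{\mathsf T}/x_T$, and let $\mathbf v$ be its positive unit eigenvector. Define

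$$x_{i,T}=\frac{a_{i,T}v_i}{\mathbf a_T^{\mathsf T}\mathbf v}\,x_T,\qquad x_{i,\emptyset}=1.$$

**COROLLARY 1.** *We have $F_0\le F^*\le F_{\rm opt}$. Moreover, $F^*=F_0$ if and only if $T\mapsto\log x_{i,T}$ is nondecreasing and submodular for every $i$.*

*Proof.* For a solution of **P**, the Cauchy–Schwarz inequality gives

$$F^*\ge\sum_iv_i^2\sum_T\frac{A_{i,T}}{e_T(m_i)}\ge\sum_T\frac{(\mathbf a_T^{\mathsf T}\mathbf v)^2}{\sum_ie_T(m_i)}\ge F_0.$$

Equality forces $e_T(m_i)=c_T(m_i)=x_{i,T}$. Conversely, by the eigenvector equation these values give $F_0$ in every subpopulation.

The only candidate for such an allocation is $m_i(\tau f)=x_{i,[\tau]+f}/x_{i,[\tau]}$. Its values are at least 1 exactly when $x_{i,T}$ is nondecreasing. If $c_T(m_i)\le x_{i,T}$ for all $T$, take $T=M+g$ and a complete path beginning with $M,f,g$. This gives (5).

Conversely, (5) implies that $x_{i,S+f}/x_{i,S}$ is nonincreasing in $S$. In the product $m_i^\tau(T)$, replace each preceding set $S$ by $S\cap T$. The product does not decrease, and it now telescopes to $x_{i,T}$. This is the greedy argument of Edmonds (1970). ∎

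A nested frame has no squares, so only monotonicity is required. For two stages, $F_0$ and $x_{i,T}$ are the eigenvalue and the allocation in Theorem 1 of Niemiro and Wesołowski (2001), with the finite population terms omitted.

Subpopulations may also share some factors, as when all regions are surveyed on the same days.

**COROLLARY 2.** *Suppose that the factors in a down-set $K_0$ are common to all subpopulations, so that a unit of type $T\subset K_0$ is counted only once. Then Theorem 1 holds with $\sum_ic_T(m_i)$ replaced in **P** by $\max_ic_T(m_i)$ for these types.*

*Proof.* For such $T$, the proof of Lemma 2 gives $\mathrm E\,\#_T(w_i)\le x_T$ for each $i$, and the lower bound follows as before. For the upper bound, use the same $J$, the same $\Lambda$ and the same draws $Z_f$, $f\in K_0$, in all subpopulations. The count in Proposition 2 depends only on (3). With $c_T=\max_ic_T(m_i)$, it therefore bounds the union of the $L$ projections. ∎

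## 4. Numerical example

We take an artificial population with $L=1$. Factor 1 is the town, factor 2 the product group, factor 3 the outlet within a town, and factor 4 the product within a group. We can afford $x$ outlets, $x$ products and $x$ town–group pairs. Individual records are cheap, and all the other budgets equal $x^2$. This is the second configuration in the proof of Theorem 2.

Let $x=8000$, $A_1=A_2=0.01$ and $A_{1234}=80$, and let the five remaining bounds be $10^{-8}$. We express precision as twice the root mean squared error.

- By (6), $F_+\ge7.5\cdot10^{-5}$. No nonsequential design with nonnegative weights guarantees a precision better than $0.0173$.
- The pattern (7) with $s=4000$ has variance at most $2.05\cdot10^{-5}$. It guarantees precision $0.0091$.

The same frame shows that the logarithmic factor in Theorem 1 cannot be removed. Let $x\ge1$ be arbitrary, let $A_{1234}=x$, and let the other seven bounds equal 1. Give the factors $1,2,3,4$ the sizes $(x,1,1,x)$ on paths starting with 1, and $(1,x,x,1)$ on paths starting with 2. This allocation is feasible. It has $e_{1234}=x^2$ and all the other effective sizes equal to $x$. Hence $F^*\le8/x$.

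Now take any pattern with $\#_{12},\#_{13},\#_{24}\le z=6x$. In its support, let town $a$ have $p_a$ outlets and group $b$ have $q_b$ products. Let $G$ be the set of pairs $(a,b)$ which occur, and put $r_{ab}=p_aq_b/z$. Each of $\sum p_a$, $\sum q_b$, $\sum_Gr_{ab}$ and $|G|$ is at most $z$. Also,

$$\sum_G\frac{w_{12}(a,b)^2}{p_aq_b}\le\|w\|^2.$$

Since the weights sum to 1,

$$\log z=\sum_aw_1(a)\log p_a+\sum_bw_2(b)\log q_b-\sum_Gw_{12}(a,b)\log r_{ab}.$$

We have $|\log t|\le\sqrt t$ for $t\ge1$ and $|\log t|\le1/\sqrt t$ for $0<t<1$. Split the last sum accordingly and apply the Cauchy–Schwarz inequality:

$$\log z\le\sqrt z\,\big(\|w_1\|+\|w_2\|+\|w_{12}\|\big)+z\|w\|\le3\sqrt{z\,V_1(w)}.$$

By Markov's inequality, a random pattern satisfying the budgets has all three counts at most $6x$ with probability at least $1/2$. Lemma 2 therefore yields

$$F_{\rm opt}\ge\frac{(\log6x)^2}{108\,x}\ge\frac{(\log6x)^2}{864}\,F^*.$$

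Thus for this frame the exponent of the logarithm in Theorem 1 cannot be lowered below 2. We have not determined the best exponent.

## References

O. P. Aggarwal (1966), *Bayes and minimax procedures for estimating the arithmetic mean of a population with two-stage sampling*, Ann. Math. Statist. 37.

P. M. Aronow and P. Lopatto (2026), *Minimax unbiased estimation for finite populations with bounded outcomes*, arXiv:2605.20572.

P. J. Bickel and E. L. Lehmann (1981), *A minimax property of the sample mean in finite populations*, Ann. Statist. 9.

F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer (1986), *Some intersection theorems for ordered sets and graphs*, J. Combin. Theory Ser. A 43.

J. Edmonds (1970), *Submodular functions, matroids, and certain polyhedra*, in: Combinatorial Structures and Their Applications, Gordon and Breach, New York.

A.-L. Haji-Ali, F. Nobile and R. Tempone (2016), *Multi-index Monte Carlo: when sparsity meets sampling*, Numer. Math. 132.

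M. Herlihy and N. Shavit (1999), *The topological structure of asynchronous computability*, J. ACM 46.

H. Juillard, G. Chauvet and A. Ruiz-Gazen (2017), *Estimation under cross-classified sampling with application to a childhood survey*, J. Amer. Statist. Assoc. 112; arXiv:1511.00507.

M. G. M. Khan and J. Wesołowski (2019), *Neyman-type sample allocation for domains-efficient estimation in multistage sampling*, AStA Adv. Stat. Anal. 103.

J. R. Munkres (1984), *Elements of Algebraic Topology*, Addison-Wesley, Menlo Park.

W. Niemiro and J. Wesołowski (2001), *Fixed precision optimal allocation in two-stage sampling*, Appl. Math. (Warsaw) 28.

E. Ohlsson (1996), *Cross-classified sampling*, J. Official Statist. 12.

C. J. Skinner (2015), *Cross-classified sampling: some estimation theory*, Statist. Probab. Lett. 104.

S. A. Smolyak (1963), *Quadrature and interpolation formulas for tensor products of certain classes of functions*, Dokl. Akad. Nauk SSSR 148.

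J. Wesołowski and R. Wieczorkowski (2017), *An eigenproblem approach to optimal equal-precision sample allocation in subpopulations*, Comm. Statist. Theory Methods 46; arXiv:1503.08686.

J. A. Woodward and G. W. Joe (1973), *Maximizing the coefficient of generalizability in multi-facet decision studies*, Psychometrika 38.
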